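# Tag in an Infinite Playground: Linear Time Evaluation of Conjunctive Queries under Guarded TGDs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the conjunctive queries that can be evaluated in linear time on databases satisfying a given set of guarded tuple-generating dependencies (TGDs). For single-testing, all-testing, counting, and lexicographic direct access, the tractable queries are those equivalent, under the constraints, to a query with the appropriate form of acyclicity. The lower bounds assume that $k$-hypercliques in $(k-1)$-uniform hypergraphs with $n$ vertices cannot be detected in time $O(n^{k-1})$, up to polylogarithmic factors in the case of direct access. The same dichotomies hold for frontier-guarded TGDs with one head atom, and for non-recursive sets in which each TGD is frontier-guarded, has at most two frontier variables, or has at most binary head atoms. This extends results of Carmeli, Lutz, and Przybyłko to constraints with an infinite chase. Counting and direct access no longer require full TGDs, and counting no longer requires SETH. We also show that the characterization fails for frontier-guarded TGDs with unrestricted bodies and heads.

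## 1 Introduction

Without constraints, linear time evaluation of a conjunctive query (CQ) is governed by acyclicity. The algorithm of Yannakakis [21] handles acyclic Boolean CQs, and Brault-Baron [6] proved a conditional converse for self-join free CQs. Similar dichotomies are known for enumeration [1, 6], all-testing [17], counting [18], and lexicographic direct access [10]; see [19] for a survey.

Constraints can make a hard query easy. In particular, tuple-generating dependencies (TGDs) can make a cyclic CQ equivalent to an acyclic one, which Barceló, Gottlob, and Pieris [5] used to obtain linear time algorithms. The question is whether this is the only way in which TGDs help. For guarded TGDs, questions of this kind have been settled for fixed-parameter tractability of *classes* of queries [4, 14, 15], which does not determine the complexity of an individual query. For functional dependencies, linear time dichotomies were recently given in [13].

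The work closest to ours is by Carmeli, Lutz, and Przybyłko [8]. They prove linear time dichotomies for what they call tagging-friendly sets of TGDs. They apply them to frontier-guarded full TGDs, and to non-recursive sets with at most binary head symbols or at most two frontier variables. Three limitations remain.

- All these classes have a terminating chase, so even inclusion dependencies are not covered in general. Frontier-guarded TGDs with existential quantifiers are posed as an open problem.
- The results on counting and direct access require full TGDs.
- The counting dichotomy for CQs with quantified variables assumes the strong exponential time hypothesis (SETH), which has since been refuted [12, 20].

In this paper, we address all three. Our dichotomies apply to every CQ under

1. any set of guarded TGDs, and thus any set of inclusion dependencies;
2. any set of frontier-guarded TGDs, each of which is full or has a single head atom;
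3. any non-recursive set of TGDs, each of which is frontier-guarded, has at most two frontier variables, or has at most binary head symbols.

For acyclic CQs and for full CQs, they apply under every set of frontier-guarded TGDs. Definition 4 gives the common generalization. In all these cases, and assuming the hyperclique hypothesis as stated in [8], a query is tractable exactly if it is equivalent under the constraints to a CQ with the following property.

| Mode | Property |
|---|---|
| single-testing (Theorem 15) | weakly acyclic |
| all-testing (Theorem 15) | free-connex |
| counting (Theorem 18) | acyclic and free-connex |
| direct access (Theorem 19) | acyclic, free-connex, no disruptive trio |
| enumeration, arity at most two (Theorem 21) | acyclic and free-connex |

As in [8], direct access uses the variant of the hypothesis with polylogarithmic factors. For arbitrary frontier-guarded TGDs and arbitrary CQs, the characterization is false (Proposition 2).

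Our main tool is the *kernel* of a query. It is a computable self-join free CQ on those variables that survive when as much of the query as possible is mapped into the nulls of its own chase. The properties in the table can be read off the kernel. For the lower bounds, we encode instances of the kernel by tagging them with the elements of a finite model of the constraints.

Several ingredients come from earlier work. Tagging was used for self-joins in [9]. Its combination with filtering and flooding is from [8], as is the minimality argument behind Lemma 6. Finite models replace the chase in the lower bounds of [4]. We take cloning and interpolation from Chen and Mengel [11], and their use for direct access from Bringmann, Carmeli, and Mengel [7].

We remark that the stronger hyperclique hypothesis, which postulates time $n^{k-o(1)}$ for $k\ge 4$, is false [16]. The algorithm in [16] saves a small constant in the exponent and does not refute the form used here. Moreover, in the frontier-guarded cases above and for the first four modes, a query is tractable exactly if its kernel is, without any hypothesis (Corollary 20).

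## 2 Preliminaries

**Relational Databases.** An *instance* $I$ is a set of facts over a finite schema, possibly with nullary symbols, and $\mathrm{dom}(I)$ is the set of their arguments. A *database* is a finite instance. A set is *guarded* in $I$ if it is empty or all its members are arguments of one fact. A finite instance is *acyclic* if it has a join tree or, equivalently, a tree decomposition with guarded bags. Acyclicity thus depends only on the guarded sets. Linking two join trees by an edge shows:

> $(*)$ If $A$ and $B$ are acyclic and $\mathrm{dom}(A)\cap\mathrm{dom}(B)$ is guarded in both, then $A\cup B$ is acyclic.

**Conjunctive Queries.** A CQ $q(\bar x)$ is a finite, possibly empty, set of constant-free atoms together with a tuple $\bar x$ of distinct *answer variables* occurring in them. We also view $q$ as a database. Then $q(D)$ consists of the images of $\bar x$ under homomorphisms $q\to D$.

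A CQ is *full* if all its variables are answer variables. It is *weakly acyclic* if it is acyclic after the answer variables are deleted from all atoms. It is *free-connex* if it is acyclic after an atom on $\bar x$ is added. For an ordering $L$ of $\bar x$, a *disruptive $L$-trio* consists of two answer variables that share no atom and a third that comes after both in $L$ and shares an atom with each.

**TGDs, Chase.** A TGD is a constant-free rule $\sigma\colon\phi(\bar u,\bar v)\to\exists\bar z\,\psi(\bar u,\bar z)$. Its *frontier* $\bar u$ consists of the variables shared by the body $\phi$ and the head $\psi$. We regard the head as a CQ with answer variables $\bar u$. The TGD is *guarded* if the set of all body variables is guarded in the body, *frontier-guarded* if the frontier is, and *full* if $\bar z$ is empty.

Sets $\mathcal T$ of TGDs are finite. The *dependency graph* of $\mathcal T$ has an edge from each body symbol to each head symbol of the same TGD. We call $\mathcal T$ *non-recursive* if this graph has no directed cycle, loops included. This is the standard notion, and we read [8] in the same way. We write $q\equiv_{\mathcal T}q'$ if the two CQs have the same answers on all databases satisfying $\mathcal T$.

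The Skolem chase $\mathrm{ch}_{\mathcal T}(I)$ is built from $I$ in rounds. A *trigger* is a pair $(\sigma,\bar c)$, where $\bar c$ is the image of the frontier under a homomorphism from the body to the current instance. It *produces* the facts obtained from the head by replacing $\bar u$ with $\bar c$ and each $z\in\bar z$ with the term $f_{\sigma,z}(\bar c)$. Every round adds all produced facts. A fact counts as produced even if it already belongs to $I$. The elements of $I$ are treated as atomic, and the compound terms are called *nulls*.

A homomorphism from $I$ to a model of $\mathcal T$ extends to $\mathrm{ch}_{\mathcal T}(I)$. Hence $q\equiv_{\mathcal T}q'$ whenever each query maps to the chase of the other, fixing the answer variables. A homomorphism $g\colon I\to\mathrm{ch}_{\mathcal T}(J)$ extends to $\hat g\colon\mathrm{ch}_{\mathcal T}(I)\to\mathrm{ch}_{\mathcal T}(J)$ by $\hat g(f(\bar t))=f(\hat g(\bar t))$. This extension sends nulls to nulls and produced facts to produced facts.

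**Query Evaluation.** We use data complexity and the word-RAM model of [8], in which sorting takes linear time. An algorithm for $q$ *w.r.t.* $\mathcal T$ may assume that its input $D$ satisfies $\mathcal T$. We call it *efficient* if it meets the following bound.

- *Single-testing:* given $D$ and $\bar c$, decide $\bar c\in q(D)$ in time $O(|D|)$.
- *All-testing:* after $O(|D|)$ preprocessing, decide each such test in constant time.
- *Counting:* compute $|q(D)|$ in time $O(|D|)$.
- *Direct access for $L$:* after $O(|D|)$ preprocessing, given $i$, return in polylogarithmic time the $i$th answer in the lexicographic order induced by $L$, or report that there is none.
- *Enumeration:* after $O(|D|)$ preprocessing, list $q(D)$ without repetitions and with constant delay.

A *relaxed* algorithm may use $O(|D|+|\mathrm{dom}(D)|^2)$ in place of $O(|D|)$.

The *hyperclique hypothesis* says that for no $k\ge3$ can $k$-hypercliques in $(k-1)$-uniform hypergraphs with $n$ vertices be detected in time $O(n^{k-1})$. The case $k=3$ concerns triangles in graphs. The *loghyperclique hypothesis* also excludes time $O(n^{k-1}\mathrm{polylog}\,n)$.

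## 3 Getting Started

Existential quantifiers allow a query to reappear among the nulls of its own chase. We illustrate this with the conjunction $\Delta(x,y,z)=E(x,y),E(y,z),E(z,x)$.

**Example 1.** Consider the TGDs
$$\Delta(x,y,z)\to A(x),\qquad A(x)\to\exists u,v,w\,N(x,u,v,w),\qquad N(x,u,v,w)\to\Delta(u,v,w).$$
Every triangle generates new triangles, so the chase of $\Delta$ is infinite. No atom can be dropped from the Boolean CQ $\Delta$. Nevertheless, it maps entirely into nulls, and it is equivalent to the acyclic CQ $\exists x\,A(x)$.

If $x$ is made an answer variable, then a homomorphism into the chase that fixes $x$ also fixes $y$ and $z$. The triangle survives, and Theorem 18 will show that counting is hard.

This suggests that the surviving variables determine the complexity. For frontier-guarded TGDs they always yield a lower bound. A matching upper bound needs a further assumption.

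**Proposition 2.** *There are a Boolean CQ $q$ and a set $\mathcal T$, consisting of one guarded TGD and one frontier-guarded full TGD, such that $q$ can be evaluated in linear time w.r.t. $\mathcal T$ but is not equivalent w.r.t. $\mathcal T$ to any acyclic CQ.*

The next example provides the proof.

**Example 3.** Let $q()\leftarrow A(w),\Delta(x,y,z)$, and let $\mathcal T$ consist of
$$A(x)\to\exists y,z\ S(x,y),S(y,z),S(z,x),\qquad S(u,v),\Delta(x,y,z)\to E(u,v).$$
In a model of $\mathcal T$, the query holds exactly if $A\neq\emptyset$ and $S\subseteq E$. The second TGD makes this condition necessary, and the first makes it sufficient. It can be checked in linear time.

Suppose that $p\equiv_{\mathcal T}q$ is acyclic. The database in which $A=\{1\}$ and both $S$ and $E$ are the directed cycle on $1,2,3$ satisfies $\mathcal T$ and $q$, hence $p$. So $p$ uses only $A,S,E$ and has no loops. Being acyclic, it contains no homomorphic image of $\Delta$. Attach a fresh $S$-triangle to each $A$-element of $p$. The resulting database satisfies $\mathcal T$ and $p$ but not $q$, a contradiction.

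By [8, Corollary 13], this set is not tagging friendly with time bound $O(|D|+|\mathrm{dom}(D)|^2)$, unless the hyperclique hypothesis fails. The example has a cycle in the query, a cycle in a body, and a cycle in a head. We shall see that excluding any one of these three kinds of cycles restores the dichotomies.

## 4 Kernels and Tagging

The following definition lets us treat all our classes of constraints together.

**Definition 4.** Let $d\ge0$. A set of TGDs is *$d$-layered* if it is given as $\mathcal T=\mathcal T_0\cup\mathcal T_1$, where

1. all TGDs in $\mathcal T_0$ are frontier-guarded;
2. $\mathcal T_1$ is non-recursive, and its head symbols do not occur in $\mathcal T_0$;
3. for every head atom of a TGD in $\mathcal T_1$, the set of frontier variables in that atom has at most $d$ elements or is guarded in the body.

The head symbols of $\mathcal T_1$ are *top* symbols and all others are *base* symbols. We use the same words for atoms and facts, and write $q_0$ for the set of base atoms of $q$. The pair $(q,\mathcal T)$ is *$d$-admissible* if, in addition, at least one of the following holds:

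- **(A1)** all bodies in $\mathcal T_0$ are acyclic;
- **(A2)** all heads in $\mathcal T_0$ are free-connex;
- **(A3)** $q_0$ is acyclic;
- **(A4)** $q$ is full.

Every frontier-guarded set is $0$-layered, with $\mathcal T_1=\emptyset$. Condition (A1) describes the body-acyclic rules of [2], which include the guarded ones. Full TGDs and TGDs with one head atom satisfy (A2). The third class from the introduction is obtained with $\mathcal T_0=\emptyset$ and $d=2$.

For the rest of this section, fix a $d$-layered set $\mathcal T$ and a CQ $q(\bar x)$ with $\bar x=x_1,\dots,x_k$. Conditions (A1)–(A4) are used only in Section 4.2.

### 4.1 The Kernel

As long as $q$ has a top atom $\alpha$ such that $q$ maps to $\mathrm{ch}_{\mathcal T}(q\setminus\{\alpha\})$ fixing $\bar x$, delete $\alpha$. This preserves equivalence and (A1)–(A4). We may thus assume that $q$ is *reduced*, meaning that no such atom remains.

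Let $C=\mathrm{ch}_{\mathcal T}(q)$. Its base facts are exactly the facts of $\mathrm{ch}_{\mathcal T_0}(q_0)$. The *support* $\mathrm{supp}(\cdot)$ of a term, tuple, or fact is the set of variables occurring in it at any depth.

**Lemma 5.** *Let $\beta$ be a base fact of $C$. Then $\mathrm{supp}(\beta)$ is guarded in $q_0$. If a null $t$ is an argument of $\beta$ and $(\sigma,\bar c)$ produces $\beta$ in the earliest possible round, then $\mathrm{supp}(t)=\mathrm{supp}(\beta)=\mathrm{supp}(\bar c)$.*

*Proof.* We use induction on the round, the case $\beta\in q_0$ being trivial. Otherwise $\mathrm{supp}(\beta)\subseteq\mathrm{supp}(\bar c)$. If $\bar c$ is empty, all supports in question are empty. If not, the entries of $\bar c$ are arguments of a base fact $\gamma$ from an earlier round. Thus $\mathrm{supp}(\bar c)\subseteq\mathrm{supp}(\gamma)$, which is guarded in $q_0$.

Either $t$ has the form $f_{\sigma,z}(\bar c)$, or it is an argument of $\gamma$ and has support $\mathrm{supp}(\gamma)$ by induction. In both cases, $\mathrm{supp}(\bar c)\subseteq\mathrm{supp}(t)\subseteq\mathrm{supp}(\beta)\subseteq\mathrm{supp}(\bar c)$. ∎

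Let $\mathrm{End}$ be the set of homomorphisms $q\to C$ that permute the answer variables. It is a monoid under $g\cdot g'=\hat g\circ g'$.

**Lemma 6.** *Every $g\in\mathrm{End}$ permutes the top atoms of $q$ and maps none of them to a produced fact.*

*Proof.* First suppose that $g$ fixes $\bar x$. Call a top symbol $R$ *bad* if some $R$-atom of $q$ is not among the non-produced facts of $g(q)$. If no symbol is bad, the claim follows by counting.

Otherwise, choose a bad $R$ from which no bad symbol is reachable by a non-empty path in the dependency graph, and let $\alpha$ be an atom witnessing that $R$ is bad. We show that every fact of $g(q)$ lies in $\mathrm{ch}_{\mathcal T}(q\setminus\{\alpha\})$, contradicting that $q$ is reduced.

This is clear for base facts. A non-produced top fact of $g(q)$ is an atom of $q$ other than $\alpha$. Finally, consider a produced top fact of $g(q)$, with symbol $S$. Then $g(q)$ has fewer non-produced $S$-facts than $q$ has $S$-atoms, so $S$ is bad. Hence no non-empty path leads from $R$ to $S$, and the fact is derived without using any $R$-fact.

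For arbitrary $g\in\mathrm{End}$, some power $g^m$ with $m\ge1$ fixes $\bar x$. If $g$ mapped a top atom to a produced fact, so would $g^m$. Thus $g$ maps the top atoms of $q$ to top atoms of $q$, and it permutes them because $g^m$ does. ∎

The *trace* of $g\in\mathrm{End}$ is the partial map on $\mathrm{var}(q)$ that agrees with $g$ wherever $g$ takes a variable as its value. Since $\hat g$ sends nulls to nulls, the trace of a product is the composition of the traces. The traces therefore form a finite monoid, even when $C$ is infinite. This lets us imitate the usual construction of a core.

**Definition 7 (Kernel).** Choose $h\in\mathrm{End}$ whose trace has an image of minimum size. Replacing $h$ by a power, assume that its trace is idempotent, and let $Y$ be the image of the trace. A *face* is a subset of $Y$ that is guarded in $q$. The *kernel* of $q$ is the self-join free CQ
$$\kappa(\bar x)\leftarrow\bigwedge_{G\text{ a face}}R_G(G),$$
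where the $R_G$ are fresh symbols and each face is listed in a fixed order.

Thus $Y$ contains $\bar x$, the map $h$ is the identity on $Y$, and every value of $h$ lies in $Y$ or is a null. Our results hold for every choice of $h$. In Example 1, $Y$ is empty for the Boolean query and $Y=\{x,y,z\}$ for the unary one.

Give each $a\in\mathrm{dom}(C)$ the *label* $\lambda(a)=\hat h(a)$ if this is a variable, and $\lambda(a)=\bot$ otherwise. All nulls have label $\bot$. For a fact $\beta$, let $\lambda(\beta)\subseteq Y$ be the set of labels of its arguments, without $\bot$.

**Lemma 8.** *Let $g\colon q\to C$ be a homomorphism such that $\lambda\circ g$ permutes the answer variables. Then*

1. *$g$ maps no top atom to a produced fact;*
2. *$\lambda(g(\alpha))$ is a face for every $\alpha\in q$;*
3. *$\lambda\circ g$ restricts to a permutation of $Y$ that maps the set of faces onto itself.*

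*Proof.* The map $f=\hat h\circ g$ belongs to $\mathrm{End}$. Its trace is $\lambda\circ g$, reading $\bot$ as undefined. Point 1 follows from Lemma 6 applied to $f$, as $\hat h$ preserves produced facts.

The set $\lambda(g(\alpha))$ consists of the variables among the arguments of $f(\alpha)$. That fact is a top atom of $q$ or a base fact of $C$, so Point 2 follows from Lemma 5.

The trace of $f\cdot h$ has image $\lambda(g(Y))\setminus\{\bot\}\subseteq Y$. By the choice of $h$, this image has at least $|Y|$ elements. Hence $\lambda\circ g$ permutes $Y$. By Point 2 it maps faces to faces, injectively and therefore bijectively. ∎

### 4.2 Reducing the Query to its Kernel

Under (A1), (A2), or (A3), the parts of $h(q)$ that involve nulls are implied by acyclic conditions. The proof is in Appendix A.

**Lemma 9.** *Assume (A1), (A2), or (A3). Let $F$ be a finite non-empty set of base facts of $C$, all with the same support $S$. Then there is a finite acyclic instance $A$ in which $S$ is guarded, together with homomorphisms $A\to C$ and $F\to\mathrm{ch}_{\mathcal T}(A)$ that fix all members of $S$ in their domains.*

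**Theorem 10.** *Let $(q,\mathcal T)$ be $d$-admissible, with kernel $\kappa$.*

1. *There is a CQ $q'(\bar x)\equiv_{\mathcal T}q$ that is acyclic, weakly acyclic, or free-connex whenever $\kappa$ has the respective property, and that has the same disruptive trios as $\kappa$.*
2. *From a database $D$ satisfying $\mathcal T$, one can compute in linear time a database $D'$ with $\kappa(D')=q(D)$.*

*Proof.* We construct $q'$ as a union of acyclic *pieces* $p_j$ with three properties. Different pieces share only variables from $Y$. Each set $G_j=\mathrm{var}(p_j)\cap Y$ is a face and is guarded in $p_j$. Every non-empty face is contained in some $G_j$.

Under (A4), $Y=\mathrm{var}(q)$ and the atoms of $q$ serve as pieces. Otherwise, make every top atom a piece. Its variables lie in $Y$ because $h$ permutes the top atoms. Next, partition $h(q_0)$ into sets $F_S$ according to support. Apply Lemma 9 to each $F_S$, and turn the resulting instance into a piece by renaming all elements outside $S\cap Y$ to fresh variables. The set $S\cap Y$ is a face by Lemma 5. A face contained in a base atom $\alpha$ is contained in $\mathrm{supp}(h(\alpha))\cap Y$. So the three properties hold.

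By Lemma 9, $q'$ maps to $C$ fixing $Y$. Conversely, each $F_S$ maps to $\mathrm{ch}_{\mathcal T}(q')$ fixing its variables, all of which lie in $S\cap Y$. By Lemma 5, different sets $F_S$ have no null argument in common. These maps and the identity on the top atoms thus combine into a homomorphism $h(q)\to\mathrm{ch}_{\mathcal T}(q')$ that fixes $Y$. Composing with $h$ gives $q\equiv_{\mathcal T}q'$.

If $\kappa$ is acyclic, add the pieces to it one at a time using $(*)$. The atoms of $\kappa$ can then be removed without changing the guarded sets, so $q'$ is acyclic. The same argument applies after adding an atom on $\bar x$, and after deleting $\bar x$ from all atoms. Two answer variables share an atom in $q'$ exactly if they do in $\kappa$. This proves Point 1.

For Point 2, view $p_j$ as a CQ with answer variables $G_j$. It is acyclic and $G_j$ is guarded in it, so $p_j(D)$ can be computed in linear time [21]. Let $R_G$ in $D'$ be the intersection of the projections to $G$ of all $p_j(D)$ with $G\subseteq G_j$. An assignment to $Y$ satisfies all $R_G$ exactly if it satisfies all pieces. Hence $\kappa(D')=q'(D)=q(D)$. ∎

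### 4.3 Reducing the Kernel to the Query

We would like to use the elements of $C$ as tags, but there may be infinitely many. We use a finite substitute, constructed in Appendix B.

**Lemma 11.** *Let $I$ be a finite instance, and label the elements of $\mathrm{ch}_{\mathcal T}(I)$ so that all nulls have label $\bot$. For every $m$ there is a finite labelled instance $M$, in which some top facts are* marked*, such that:*

- **(M1)** *$I$ has a label-preserving homomorphism to $M$.*
- **(M2)** *Every homomorphism from the body of a TGD $\sigma\in\mathcal T$ to $M$ extends to the head so that existential variables are mapped to elements labelled $\bot$ and, if $\sigma\in\mathcal T_1$, head atoms are mapped to marked facts.*
- **(M3)** *Every set of at most $m$ facts of $M$ has a label-preserving homomorphism to $\mathrm{ch}_{\mathcal T}(I)$ that sends marked facts to produced facts.*

The appendix also derives the following consequence, which makes our criteria decidable.

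**Lemma 12.** *A kernel can be computed from $q$, $\mathcal T_0$, and $\mathcal T_1$.*

Fix $M$ for $I=q$, the labelling $\lambda$, and $m=|q|$. We write $\lambda$ for the labelling of $M$ as well. Call $\bar a\in q(M)$ *proper* if $\lambda(\bar a)$ is a permutation of $\bar x$. By (M1), there is a proper tuple $\bar a^\circ$ with $\lambda(\bar a^\circ)=\bar x$.

Let $D$ be a database over the schema of $\kappa$. We always assume $R_\emptyset()\in D$, as otherwise there are no answers. We view the tuples in $R_G$ as maps $G\to\mathrm{dom}(D)$. Let $W_G$ contain those maps whose restriction to every $G'\subseteq G$ is in $R_{G'}$. These sets are closed under restriction and can be computed in linear time. A map $s\colon Y\to\mathrm{dom}(D)$ is a homomorphism $\kappa\to D$ exactly if $s|_G\in W_G$ for all faces $G$.

We write $\bar a\otimes\bar c$ for the tuple of pairs $\langle a_i,c_i\rangle$. Take a fresh constant $\ast$ and put $s(\bot)=\ast$ for every map $s$ as above.

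**Definition 13 (Tagging).** The database $D_{\mathrm{tag}}$ uses pairs $\langle a,c\rangle$ with $a\in\mathrm{dom}(M)$, where $c=\ast$ if $\lambda(a)=\bot$ and $c\in\mathrm{dom}(D)$ otherwise. For every fact $\beta=R(\bar a)$ of $M$, it contains

- if $\lambda(\beta)$ is a face, the *regular* facts $\beta\otimes s:=R(\bar a\otimes s(\lambda(\bar a)))$ for all $s\in W_{\lambda(\beta)}$;
- if $\beta$ is marked, the *flooded* facts $R(\bar a\otimes\bar c)$ for all tuples of such pairs in which $\bar c$ contains at most $d$ distinct elements of $\mathrm{dom}(D)$.

**Theorem 14.** *The database $D_{\mathrm{tag}}$ can be computed in time $O(|D|+|\mathrm{dom}(D)|^d)$ and satisfies $\mathcal T$. For every proper $\bar a$ and every $\bar c\in\mathrm{dom}(D)^k$, we have $\bar a\otimes\bar c\in q(D_{\mathrm{tag}})$ if and only if the assignment $\lambda(a_i)\mapsto c_i$ extends to a homomorphism $\kappa\to D$. In particular,*
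$$\bar c\in\kappa(D)\iff\bar a^\circ\otimes\bar c\in q(D_{\mathrm{tag}}).$$

*Proof.* The time bound holds because $M$ is fixed. We write a homomorphism into $D_{\mathrm{tag}}$ as the pair $(g,u)$ of its components. Then $g$ is a homomorphism into $M$.

Let $(g,u)$ map the body of $\sigma\in\mathcal T$ to $D_{\mathrm{tag}}$. Extend $g$ to the head by (M2), and set $u(z)=\ast$ for the existential variables $z$. Consider a head atom $\alpha$ and its set $X$ of frontier variables.

- If $X=\emptyset$, the image of $\alpha$ is a regular fact, since $W_\emptyset\neq\emptyset$.
- If $\sigma\in\mathcal T_1$ and $u(X)$ contains at most $d$ elements of $\mathrm{dom}(D)$, the image is a flooded fact.
- Otherwise, $X$ is contained in a body atom $\gamma$. The image of $\gamma$ is not flooded, as it has a base symbol or more than $d$ values. So it equals $g(\gamma)\otimes s$ for some $s\in W_{\lambda(g(\gamma))}$. Since $\lambda(g(\alpha))\subseteq\lambda(g(\gamma))$, the image of $\alpha$ is the regular fact $g(\alpha)\otimes s|_{\lambda(g(\alpha))}$.

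Thus $D_{\mathrm{tag}}$ satisfies $\mathcal T$.

Now consider any $g\colon q\to M$ with $g(\bar x)=\bar a$. By (M3), we can compose it with a label-preserving homomorphism $g(q)\to C$ and apply Lemma 8. Consequently, $g(q)$ contains no marked fact, every $\lambda(g(\alpha))$ is a face, and $\pi=(\lambda\circ g)|_Y$ permutes $Y$ and the faces.

For the "if" direction, take such a $g$ and a homomorphism $s\colon\kappa\to D$ extending the assignment. The map $v\mapsto\langle g(v),s(\lambda(g(v)))\rangle$ sends each atom of $q$ to a regular fact, and it sends $\bar x$ to $\bar a\otimes\bar c$.

For the "only if" direction, let $(g,u)$ witness the answer $\bar a\otimes\bar c$. Define $s$ by $s(\pi(y))=u(y)$ for $y\in Y$. Then $s(\lambda(a_i))=c_i$. Every non-empty face has the form $\pi(G)$, where $G$ is a face contained in some atom $\alpha$. As $g(\alpha)$ is unmarked, the image of $\alpha$ is a regular fact $g(\alpha)\otimes s'$. For $y\in G$ we have $s'(\pi(y))=u(y)=s(\pi(y))$. Hence $s|_{\pi(G)}\in W_{\pi(G)}$, and $s$ is a homomorphism $\kappa\to D$. ∎

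## 5 Single-Testing and All-Testing

Without constraints, weakly acyclic CQs admit efficient single-testing and free-connex CQs admit efficient all-testing [17, 21]. Under the hyperclique hypothesis, a self-join free CQ that lacks the respective property does not even have a relaxed algorithm. This is [8, Proposition 8], which builds on [6, 17].

**Theorem 15.** *Let $(q,\mathcal T)$ be $2$-admissible with kernel $\kappa$, and assume the hyperclique hypothesis. The following are equivalent:*

1. *$q$ admits efficient single-testing w.r.t. $\mathcal T$;*
2. *$q$ is equivalent w.r.t. $\mathcal T$ to a weakly acyclic CQ;*
3. *$\kappa$ is weakly acyclic.*

*The same holds for all-testing, with "free-connex" in place of "weakly acyclic".*

*Proof.* Theorem 10 gives $3\Rightarrow2$, and the known algorithms give $2\Rightarrow1$. For $1\Rightarrow3$, let $D$ be a database for $\kappa$. Build $D_{\mathrm{tag}}$ and answer a test for $\bar c$ by testing $\bar a^\circ\otimes\bar c$, rejecting at once if some entry is outside $\mathrm{dom}(D_{\mathrm{tag}})$. By Theorem 14, this is a relaxed algorithm for $\kappa$. ∎

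Here and in the following sections, the implication $1\Rightarrow3$ only needs $\mathcal T$ to be $2$-layered. In particular, it holds for all sets of frontier-guarded TGDs.

## 6 Counting

Acyclic free-connex CQs admit efficient counting [19]. For acyclic CQs that are not free-connex, the lower bound used in [8, 18, 19] rests on SETH and does not exclude relaxed algorithms. An elementary inclusion–exclusion step, added to the matrix encoding of [1], removes both drawbacks.

**Lemma 16.** *Assume the hyperclique hypothesis. A self-join free CQ with a relaxed counting algorithm is acyclic and free-connex.*

*Proof.* Counting decides whether there is an answer. The single-testing lower bound, applied to the Boolean version of the query, thus shows that the query is acyclic.

Suppose that it is not free-connex. By [1], there is a chordless path $x,z_1,\dots,z_m,x'$ with $m\ge1$, whose ends are answer variables and whose inner variables are quantified. Each atom contains at most two variables of the path, and any two in the same atom are consecutive.

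Given Boolean $n\times n$ matrices $A$ and $B$, build a database as follows. Path variables range over $\{1,\dots,n\}$, and all other variables take the value $1$. Atoms containing $x,z_1$ enforce $A$, atoms containing $z_m,x'$ enforce $B$, and atoms containing $z_i,z_{i+1}$ enforce equality. The remaining atoms impose no further condition. The database has size $O(n^2)$ and at most $n$ elements. The number of answers is $|AB|$, the number of ones in the Boolean product, so this number can be computed in time $O(n^2)$.

Let $A$ be the adjacency matrix of a graph and $I$ the identity matrix. Since $A(A\vee I)=A^2\vee A$,
$$|A^2\wedge A|=|A^2|+|A|-|A(A\vee I)|.$$
The left side is positive exactly if the graph has a triangle. We can therefore detect triangles in time $O(n^2)$, a contradiction. ∎

Next we isolate the properly tagged answers, adapting the cloning technique of [7, 11]. We never pass to a subdatabase, which is the step that forces the TGDs to be full in [8].

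Let $0\le r\le k$ and $\bar w=(w_{r+1},\dots,w_k)\in\{1,\dots,k+1\}^{k-r}$. Obtain $D_{\bar w}$ from $D_{\mathrm{tag}}$ by replacing each $\langle a,c\rangle$ with $\lambda(a)=x_j$ and $j>r$ by $w_j$ copies. Each fact is replaced by all facts obtained by choosing a copy independently in every position. A map into $D_{\bar w}$ is then a homomorphism exactly if its projection to $D_{\mathrm{tag}}$ is. Hence $D_{\bar w}$ satisfies $\mathcal T$. It can be built in time $O(|D_{\mathrm{tag}}|)$.

For $P\subseteq\mathrm{dom}(D)^r$, let $n_P(\bar w)$ be the number of answers to $q$ on $D_{\bar w}$ that begin with $(a^\circ_1,\dots,a^\circ_r)\otimes\bar c$ for some $\bar c\in P$.

**Lemma 17.** *The number of answers in $\kappa(D)$ that begin with a tuple from $P$ is a linear combination of the numbers $n_P(\bar w)$, with rational coefficients independent of $D$ and $P$.*

*Proof.* Every answer on $D_{\mathrm{tag}}$ has the form $\bar a\otimes\bar c$ with $\bar a\in q(M)$. If it has a required prefix, it contributes to $n_P(\bar w)$ a product with one factor $w_j$ for each position $i>r$ such that $\lambda(a_i)=x_j$ and $j>r$. So $n_P$ is a polynomial of degree at most $k$ in each variable. By interpolation, its coefficients are fixed linear combinations of its values on $\{1,\dots,k+1\}^{k-r}$.

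The coefficient of $w_{r+1}\cdots w_k$ counts those answers with a required prefix whose last $k-r$ labels are $x_{r+1},\dots,x_k$ in some order. These are the ones for which $\bar a$ is proper. For each proper $\bar a$ beginning with $a^\circ_1,\dots,a^\circ_r$, Theorem 14 gives a bijection between the answers tagged with $\bar a$ and $\kappa(D)$, which permutes only the last $k-r$ values. The coefficient is therefore the desired number times the number of such tuples $\bar a$. The latter is a positive constant. ∎

**Theorem 18.** *Let $(q,\mathcal T)$ be $2$-admissible with kernel $\kappa$, and assume the hyperclique hypothesis. The following are equivalent:*

1. *$q$ admits efficient counting w.r.t. $\mathcal T$;*
2. *$q$ is equivalent w.r.t. $\mathcal T$ to an acyclic free-connex CQ;*
3. *$\kappa$ is acyclic and free-connex.*

*Proof.* The implications $3\Rightarrow2\Rightarrow1$ are as before. Assume Point 1. By Lemma 17 with $r=0$, we obtain $|\kappa(D)|$ by counting the answers to $q$ on constantly many databases $D_{\bar w}$. This is a relaxed counting algorithm for $\kappa$, and Lemma 16 gives Point 3. ∎

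This settles an example left open in [8, Section 6], namely $q(x_1,x_2)\leftarrow R_1(x_1,y),R_2(y,x_2)$ under the TGD $R_1(u,v),R_2(v,w)\to S(u,w)$. Its kernel retains all three variables and is not free-connex. Under the hyperclique hypothesis, its answers cannot be counted in linear time.

## 7 Lexicographic Direct Access

Acyclic free-connex CQs without a disruptive $L$-trio admit efficient direct access for $L$. Under the loghyperclique hypothesis, no other self-join free CQ has a relaxed algorithm. These results are from [10], in the form stated in [8, Section 7].

**Theorem 19.** *Let $(q,\mathcal T)$ be $2$-admissible with kernel $\kappa$, let $L$ be an ordering of $\bar x$, and assume the loghyperclique hypothesis. The following are equivalent:*

1. *$q$ admits efficient direct access for $L$ w.r.t. $\mathcal T$;*
2. *$q$ is equivalent w.r.t. $\mathcal T$ to an acyclic free-connex CQ $q'(\bar x)$ without a disruptive $L$-trio;*
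3. *$\kappa$ is acyclic and free-connex and has no disruptive $L$-trio.*

*Proof.* Again, only $1\Rightarrow3$ needs an argument. We may assume $L=x_1,\dots,x_k$, and we give a relaxed algorithm for $\kappa$.

Given $D$, build the databases $D_{\bar w}$ for all $r$ and $\bar w$. Order their constants first by tag, then by value, and then by copy number. Run the preprocessing for $q$ on each of them.

Consider a set
$$P=\{(c_1,\dots,c_{r-1},c)\mid c\le c'\}.$$
The answers counted by $n_P(\bar w)$ form an interval of the sorted list $q(D_{\bar w})$. This list has polynomial length, so binary search finds both ends of the interval with $O(\log|D|)$ accesses. By Lemma 17, we can thus count the answers in $\kappa(D)$ that begin with a tuple from $P$. We obtain $|\kappa(D)|$ in the same way.

To find the $i$th answer for $i\le|\kappa(D)|$, determine $c_1,\dots,c_k$ in turn. In step $r$, use binary search to find the least $c'$ for which the count is at least $i$, and set $c_r=c'$. Then subtract from $i$ the count for the predecessor of $c'$, if there is one. Altogether this takes $O(\log^2|D|)$ accesses. ∎

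For $d=0$, tagging takes linear time. The reductions in the proofs of Theorems 15, 18, and 19, together with Point 2 of Theorem 10, then yield a statement that needs no hypothesis.

**Corollary 20.** *Let $(q,\mathcal T)$ be $0$-admissible, for instance let $q$ be any CQ and $\mathcal T$ any set of guarded TGDs. For each of single-testing, all-testing, counting, and direct access for a given order, $q$ has an efficient algorithm w.r.t. $\mathcal T$ if and only if its kernel has one on unrestricted databases.*

## 8 Enumeration

An enumeration algorithm may spend its time on answers with unwanted tags. This obstacle arises already for self-joins without constraints [9]. As observed in [8], it disappears for queries of arity at most two.

**Theorem 21.** *Let $(q,\mathcal T)$ be $2$-admissible, where $q$ has at most two answer variables, and assume the hyperclique hypothesis. Then $q$ admits efficient enumeration w.r.t. $\mathcal T$ if and only if the equivalent conditions of Theorem 18 hold.*

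*Proof.* Acyclic free-connex CQs admit efficient enumeration [1]. Conversely, $q$ has $O(1+|\mathrm{dom}(D)|^2)$ answers on $D_{\mathrm{tag}}$. Listing all of them and counting those tagged with $\bar a^\circ$ is a relaxed counting algorithm for $\kappa$, so Lemma 16 applies. ∎

## 9 Conclusion

Under the stated hypotheses, guarded TGDs make testing, counting, or direct access efficient only by making the query equivalent to one that is easy without constraints. The same holds for frontier-guarded TGDs if the query is acyclic or full, if all bodies are acyclic, or if all heads are free-connex.

For the remaining frontier-guarded cases, the kernel still gives a necessary condition, but we have no complete classification. Example 3 shows that one would have to account for algorithms that check non-monotone conditions, such as an inclusion between two relations. Unrestricted non-recursive TGDs and enumeration beyond arity two also remain open.

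## A Proof of Lemma 9

By Lemma 5, $S$ is guarded in $q_0$. Under (A3), we can thus take $A=q_0$. In the other two cases, triggers and rounds refer to $\mathrm{ch}_{\mathcal T_0}(q_0)$.

**Case (A2).** We find an acyclic $A$ with $F\subseteq A\subseteq C$ in which $S$ is guarded. Both homomorphisms are then inclusions, with the elements of $A$ treated as atomic when $A$ is chased.

Start with an atom of $q_0$ that contains $S$, or with nothing if $S=\emptyset$. Consider the finitely many triggers $(\sigma,\bar c)$ with $\mathrm{supp}(\bar c)\subseteq S$ that are applied by the time all of $F$ is present. Add their produced facts in the order of the rounds, treating each trigger once.

Each step preserves acyclicity. First, $\bar c$ is guarded in the part already built. If $\bar c$ contains no null, its entries lie in $S$. Otherwise, its entries are arguments of a fact $\gamma$ from an earlier round, and $\gamma$ has a null argument whose support is contained in $S$. By Lemma 5, $\gamma$ was produced by one of the selected triggers and has already been added.

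Second, the head of $\sigma$ together with an auxiliary atom on the frontier is acyclic. Substituting $\bar c$ preserves this, because any variables that become identified occur together in the auxiliary atom. The nulls $f_{\sigma,z}(\bar c)$ are new. We can therefore apply $(*)$ and then drop the auxiliary atom without changing the guarded sets.

By Lemma 5, the result contains all facts of $F$ that have a null argument. The other facts of $F$ have all their arguments in $S$, so adding them does not change the guarded sets.

**Case (A1).** We unravel derivations. We claim that for every base fact $\beta\in C$ there is a finite acyclic instance $A_\beta$, with atomic elements, such that

1. $\mathrm{supp}(\beta)$ is guarded in $A_\beta$;
2. there is a homomorphism $A_\beta\to q_0$ that fixes $\mathrm{supp}(\beta)$;
3. $\beta\in\mathrm{ch}_{\mathcal T_0}(A_\beta)$.

This suffices: make the instances $A_\beta$ for $\beta\in F$ disjoint outside $S$, and take their union. It is acyclic by $(*)$.

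We prove the claim by induction on the round in which $\beta$ appears. If $\beta\in q_0$, take $A_\beta=\{\beta\}$. If $\beta$ is produced by a TGD with an empty body, take $A_\beta=\emptyset$.

Otherwise, let $\beta$ be produced through a homomorphism $u$ from a body $\phi$ to facts of earlier rounds. Take a join tree of $\phi$, rooted at an atom that contains the frontier. For each node $\gamma$, put $S_\gamma=\mathrm{supp}(u(\gamma))$.

For a variable $v$ of $q$, the nodes $\gamma$ with $v\in S_\gamma$ induce a forest. Give each component of this forest its own fresh copy of $v$, except that a component containing the root keeps $v$ itself. This defines an injective renaming $\rho_\gamma$ of $S_\gamma$ at each node. Extend it to $A_{u(\gamma)}$ by sending all other elements to fresh elements private to $\gamma$, and set
$$A_\beta=\bigcup_{\gamma\in\phi}\rho_\gamma(A_{u(\gamma)}).$$

By construction, auxiliary atoms on the sets $\rho_\gamma(S_\gamma)$, arranged like the join tree of $\phi$, satisfy the connectedness condition. Each $\rho_\gamma(A_{u(\gamma)})$ can be attached to them by $(*)$, after which the auxiliary atoms are redundant. So $A_\beta$ is acyclic.

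Point 1 holds because $\mathrm{supp}(\beta)$ is contained in the set $S_\gamma$ of the root, which is not renamed. For Point 2, send every copy back to its original, and map the private elements by the homomorphisms from the induction hypothesis.

For Point 3, let $w$ be a variable of $\phi$. The nodes containing $w$ are connected, and each such node $\gamma$ satisfies $\mathrm{supp}(u(w))\subseteq S_\gamma$. Hence $\hat\rho_\gamma(u(w))$ is the same term for all of them. Call it $u'(w)$. By induction,
$$u'(\gamma)=\hat\rho_\gamma(u(\gamma))\in\mathrm{ch}_{\mathcal T_0}(A_\beta)\quad\text{for all }\gamma\in\phi.$$
Moreover, $u'$ agrees with $u$ at the root, and thus on the frontier. It gives the same trigger as $u$, which produces $\beta$. ∎

## B Proofs of Lemmas 11 and 12

We use the finite model property of guarded negation first-order logic (GNFO): every satisfiable GNFO sentence has a finite model [3]. GNFO contains all Boolean CQs and their negations, and it is closed under conjunction. It also expresses every frontier-guarded TGD, as $\neg\exists\bar u\bar v\,(\phi\wedge\neg\exists\bar z\,\psi)$, where an atom of $\phi$ guards the free variables of the inner negation.

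*Proof of Lemma 11.* Since $\mathcal T_1$ is non-recursive, there is a constant $b\ge1$ such that every fact in a chase with $\mathcal T_1$ has a derivation from at most $b$ input facts, ending with a trigger if the fact is produced. Let $r$ be the maximum arity in the schema, and put $n=\max\{1,mbr\}$.

Represent each of the finitely many labels $\ell$ by a fresh unary symbol $P_\ell$. Obtain $\mathcal T_0^+$ from $\mathcal T_0$ by adding $P_\bot(z)$ to each head for every existential variable $z$. Let $B$ be $\mathrm{ch}_{\mathcal T_0}(I)$ with its labels. Consider the conjunction of

- the labelled instance $I$, read as a Boolean CQ;
- the TGDs in $\mathcal T_0^+$;
- the negations of all Boolean CQs over the extended schema that have at most $n$ variables and are false in $B$.

Up to renaming there are finitely many conjuncts, so this is a GNFO sentence. It holds in $B$ and hence in a finite model $M_0$.

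Delete from $M_0$ all elements that satisfy no $P_\ell$. The sentence remains true, since the witnesses for $I$ and for the existential variables are labelled. Every remaining element has exactly one label, because $\exists v\,(P_\ell(v)\wedge P_{\ell'}(v))$ is false in $B$ for $\ell\ne\ell'$. We now regard $M_0$ as a labelled instance over the original schema.

Let $M=\mathrm{ch}_{\mathcal T_1}(M_0)$, which is finite. Label the new nulls with $\bot$, and mark the facts produced in this chase. Property (M1) is immediate. Property (M2) holds for $\mathcal T_1$ by construction. It holds for $\mathcal T_0$ because $M_0$ satisfies $\mathcal T_0^+$ and no base facts were added.

For (M3), take at most $m$ facts of $M$ and choose their derivations as above. These use a subinstance $N\subseteq M_0$ with at most $n$ elements. Read with its labels as a Boolean CQ, $N$ is true in $M_0$ and therefore in $B$. This gives a label-preserving homomorphism $g\colon N\to\mathrm{ch}_{\mathcal T}(I)$. Its extension $\hat g$ to $\mathrm{ch}_{\mathcal T_1}(N)$ sends nulls to nulls and produced facts to produced facts, as required. ∎

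*Proof of Lemma 12.* Given finite labelled instances $p$ and $I$, it is decidable whether $p$ has a label-preserving homomorphism to $\mathrm{ch}_{\mathcal T}(I)$, with nulls labelled $\bot$. If there is one, it is found by running the chase. In parallel, search for a finite $M$ satisfying (M1) and (M2) to which $p$ has no label-preserving homomorphism. Such an $M$ certifies a negative answer, because the chase maps to it preserving labels. If the answer is negative, Lemma 11 with $m=|p|$ guarantees that such an $M$ exists.

Now label each variable of $I$ by itself, and let $p$ range over the finitely many labellings of $q$. With $I=q\setminus\{\alpha\}$, this decides whether a top atom $\alpha$ can be deleted. With $I=q$, it determines all traces. An idempotent trace with an image of minimum size then gives $Y$ and the kernel. ∎
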